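# A Short Proof of the Safe Improvement Bound for Reward-based Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A risk-averse agent that learns online needs a guarantee that its next policy is no worse than the current one. For the reward-based mean-mean absolute deviation (Mean-RMAD), this guarantee is the Safe Improvement Bound of Bonetti (2022). Its original proof combines a risk-averse performance difference lemma with the main theorem and a coupling lemma of Trust Region Policy Optimization. We give a short, self-contained proof with the same constants, for arbitrary state and action spaces. One modified reward accounts for the whole risk term. One Bellman equation, for the difference of two value functions, then gives both the surrogate objective and its error. No estimate of the distance between state distributions is needed. The same argument covers the reward-based conditional value at risk (RCVaR).

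**Key-words:** reinforcement learning; risk-averse; safe improvement bound; Bellman equation; mean absolute deviation; CVaR

## 1. Introduction

In reinforcement learning, a policy update has to be chosen from experience gathered with the previous policy. Trust-region methods do so by maximizing a surrogate objective, which evaluates the new actions on the old states. A *safe improvement bound* limits the error of this surrogate, and so identifies updates that cannot reduce the performance (Kakade and Langford, 2002; Schulman et al., 2015).

Such bounds are also available when the agent cares about risk. Bisi et al. (2020) obtained one for the variance of the per-step reward. Bonetti (2022) treated the Mean-RMAD and the RCVaR; see also Bonetti et al. (2023). The central result of that thesis is its Theorem 4.2, the Mean-RMAD Safe Improvement Bound. Its proof writes the change in performance as a sum along trajectories of the new policy, and then calls twice on Schulman et al. (2015) to replace these trajectories with old ones. The shortest substitute for those calls that we know, due to Achiam (2016), estimates the distance between the two occupancy measures.

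In this work we remove that comparison. We average the difference of the two Bellman equations directly over the old states. The surrogate appears at once, and the same equation bounds what remains. We also combine the two error estimates of the original proof into one, by a suitable choice of reward. No result of the thesis or of the trust-region literature is assumed.

Section 2 fixes the notation and Section 3 states the only lemma. Sections 4 and 5 apply it to the Mean-RMAD and to the RCVaR. Section 6 compares the argument with earlier ones. All proofs are in Appendix A, where A.1–A.3 form the complete proof of the main theorem.

## 2. Preliminaries

**Markov Decision Processes.** Let $\mathcal S$ and $\mathcal A$ be measurable spaces of states and actions. We are given a transition kernel $P$, a reward $R$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Policies are stationary Markov kernels. Rewards and test functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. For $f$ on $\mathcal S$ and $F$ on $\mathcal S\times\mathcal A$, write

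$$
(Pf)(s,a)=\int f(s')\,P(\mathrm ds'|s,a),\qquad (\pi F)(s)=\int F(s,a)\,\pi(\mathrm da|s).
$$

Neither operator increases the norm. We write $\nu[f]$ for the integral of $f$ against a measure $\nu$.

For any reward $r$, the value function and the advantage function of $\pi$ are

$$
V^r_\pi=\sum_{t\ge0}\gamma^t(\pi P)^t\pi r,\qquad A^r_\pi=r+\gamma PV^r_\pi-V^r_\pi .
$$

The advantage is linear in $r$ and vanishes when $r$ is constant. Separating the term $t=0$ gives the Bellman equation

$$
V^r_\pi=\pi(r+\gamma PV^r_\pi),\qquad\text{that is,}\qquad \pi A^r_\pi=0. \tag{1}
$$

The occupancy measure and the normalized expected return are

$$
d_\pi[f]=(1-\gamma)\sum_{t\ge0}\gamma^t\mu[(\pi P)^tf],\qquad \bar J_\pi(r)=d_\pi[\pi r]=(1-\gamma)\,\mu[V^r_\pi].
$$

The series defining $d_\pi$ telescopes when applied to $f-\gamma\pi Pf$:

$$
d_\pi[f-\gamma\pi Pf]=(1-\gamma)\,\mu[f]. \tag{2}
$$

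For $r=R$ we simply write $\bar J_\pi$ and $A_\pi$.

**Distances Between Policies.** For an old policy $\pi$ and a new policy $\tilde\pi$, put

$$
\ell=\sup_s\|\tilde\pi(\cdot|s)-\pi(\cdot|s)\|_1,\qquad \alpha_{KL}^2=\sup_s D_{KL}\big(\pi(\cdot|s),\tilde\pi(\cdot|s)\big),
$$

where the $L^1$ distance is twice the total variation distance. Thus $\|(\tilde\pi-\pi)F\|\le\ell\|F\|$ for every $F$. We use the classical inequality

$$
\ell^2\le4\alpha_{KL}^2, \tag{3}
$$

whose proof is recalled in Appendix A.3. If $\alpha_{KL}^2=\infty$, we read $0\cdot\infty$ as $0$.

**Risk-Measures.** For $\lambda\ge0$ and $\alpha\in(0,1)$, the Mean-RMAD and the RCVaR are, respectively,

$$
\eta^\lambda_\pi=\bar J_\pi\big(R-\lambda|R-\bar J_\pi|\big),\qquad
\eta^\alpha_\pi=\max_{\rho\in\mathbb R}\bar J_\pi\Big(\rho-\tfrac1\alpha(R-\rho)_-\Big),
$$

where $x_-=\max(-x,0)$. The Mean-RMAD advantage $A^\lambda_\pi$ is the advantage of $\pi$ for the reward $R-\lambda|R-\bar J_\pi|$. We do not restrict $\lambda$ to the range $[0,1/2]$ in which the measure is coherent.

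## 3. The Surrogate of a Fixed Reward

Everything we need about the dynamics is contained in the following two-sided form of the risk-neutral bound of Schulman et al. (2015).

**Lemma 3.1 (Surrogate Error).** *For every reward $r$ and all policies $\pi,\tilde\pi$,*

$$
\Big|\bar J_{\tilde\pi}(r)-\bar J_\pi(r)-d_\pi[\tilde\pi A^r_\pi]\Big|\le\frac{\gamma\ell^2}{1-\gamma}\,\|A^r_\pi\|.
$$

The proof, in Appendix A.1, uses one equation twice. The difference $D=V^r_{\tilde\pi}-V^r_\pi$ satisfies

$$
D=\tilde\pi A^r_\pi+\gamma\tilde\pi PD .
$$

Taking norms shows that $D$ is of order $\ell$. Averaging over $d_\pi$ shows that the error of the surrogate is at most $\gamma\ell\|D\|$.

To apply the lemma to a risk measure $\eta$, it is enough to find a reward $r$ that is exact at the old policy and pessimistic at the new one:

$$
\bar J_\pi(r)=\eta_\pi,\qquad \bar J_{\tilde\pi}(r)\le\eta_{\tilde\pi}. \tag{4}
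$$

Since the lemma holds for all rewards, $r$ may depend on both policies.

## 4. Mean-RMAD Optimization

### 4.1. Safe Improvement Guarantees

**Theorem 4.1 (Mean-RMAD Safe Improvement Bound; Bonetti, 2022, Theorem 4.2).** *Let $\lambda\ge0$ and let $\pi,\tilde\pi$ be any two policies. Set $\epsilon_\lambda=\|A^\lambda_\pi\|$, $\epsilon=\|A_\pi\|$, and*

$$
L^\lambda_\pi(\tilde\pi)=\eta^\lambda_\pi+d_\pi[\tilde\pi A^\lambda_\pi],\qquad
A^{\tilde\pi}_\pi=\frac{d_\pi[\tilde\pi A_\pi]}{1-\gamma},\qquad
M=|A^{\tilde\pi}_\pi|+\frac{4\epsilon\gamma}{(1-\gamma)^2}\alpha_{KL}^2 .
$$

*Then*

$$
\eta^\lambda_{\tilde\pi}\ge L^\lambda_\pi(\tilde\pi)-\frac{4\gamma\epsilon_\lambda}{1-\gamma}\alpha_{KL}^2-\lambda(1-\gamma)M. \tag{5}
$$

The thesis writes $A^{\tilde\pi}_\pi$ as $\mathbb E_{\tau|\pi}\sum_t\gamma^t(\tilde\pi A_\pi)(s_t)$, which is the same number by the definition of $d_\pi$.

The proof, in Appendix A.2, applies Lemma 3.1 once, to the reward

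$$
r=R-\lambda|R-\bar J_\pi|-\lambda\sigma\,(R-\bar J_\pi),\qquad \sigma=\operatorname{sign}(\bar J_{\tilde\pi}-\bar J_\pi). \tag{6}
$$

The last term has mean zero under the old policy. Under the new policy, it pays for the displacement of the center from which deviations are measured.

### 4.2. Monotonic Performance Improvement

**Corollary 4.1 (Monotonic Improvement of RMAD-TRPO).** *Let $B_\pi(\tilde\pi)$ be the right-hand side of (5). If $\pi_{k+1}$ maximizes $B_{\pi_k}$ over a class of policies containing $\pi_k$, then $\eta^\lambda_{\pi_{k+1}}\ge\eta^\lambda_{\pi_k}$.*

## 5. RCVaR Optimization

For the RCVaR, the variational definition, due to Rockafellar and Uryasev (2000), already supplies a reward satisfying (4).

**Theorem 5.1 (RCVaR Safe Improvement Bound; Bonetti, 2022, Theorem 5.2).** *Let $\rho$ attain the maximum defining $\eta^\alpha_\pi$, and let $A^\rho_\pi$ be the advantage of $\pi$ for the reward $-\frac1\alpha(R-\rho)_-$. For every policy $\tilde\pi$,*

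$$
\eta^\alpha_{\tilde\pi}\ge\eta^\alpha_\pi+d_\pi[\tilde\pi A^\rho_\pi]-\frac{4\gamma\|A^\rho_\pi\|}{1-\gamma}\alpha_{KL}^2 .
$$

*Maximizing the right-hand side over a class containing $\pi$ cannot decrease the RCVaR.*

This is the form used in Algorithm 3 and Appendix G.14 of the thesis. The statement printed there has a further factor $1/\alpha$ in the surrogate, which duplicates the one already included in the advantage.

## 6. Related work

**Risk-neutral bounds.** Bounds of this kind start with Kakade and Langford (2002) and were extended to general pairs of policies by Pirotta et al. (2013) and Schulman et al. (2015). The last paper has two proofs, one by coupling trajectories and one by matrix perturbation.

The closest argument to ours is that of Achiam (2016), also used by Achiam et al. (2017). It starts from identity (2) and splits the performance difference by Hölder's inequality. It then derives a resolvent identity for $d_{\tilde\pi}-d_\pi$ and proves a separate lemma bounding $\|d_{\tilde\pi}-d_\pi\|_1$. The later proofs of Shi et al. (2023) and Lascu et al. (2025) also pass through the difference of the occupancy measures. Appendix A.1 uses (2) for the old policy only, and needs neither the resolvent identity nor the occupancy estimate.

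The individual devices are known. Subtracting Bellman equations is a standard way to prove simulation lemmas of the kind introduced by Kearns and Singh (2002). Iterating our equation for $D$ would give the performance difference lemma, and algebraically our estimate is the adjoint of Achiam's. Achiam (2016) also remarks that using the new value function as a potential gives an exact identity, but sets this aside because that function is expensive to evaluate. Our proof keeps this identity and bounds the unknown difference of values from the equation already at hand. Tang et al. (2020) likewise work with differences of value functions. They expand them in a series, and their improvement bound requires $\ell<(1-\gamma)/\gamma$.

The contribution of Lemma 3.1 is therefore its short derivation, and we claim no new risk-neutral inequality. The shortening does not lose Achiam's refinement. In his finite setting, bounding the last term of (8) state by state gives the error bound

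$$
\frac{\gamma\,\|\tilde\pi A^r_\pi\|}{1-\gamma}\;\mathbb E_{s\sim d_\pi}\|\tilde\pi(\cdot|s)-\pi(\cdot|s)\|_1,
$$

which is his Corollary 1 in normalized form.

**Risk-averse bounds.** Freezing the mean inside a transformed reward comes from the work on reward volatility (Bisi et al., 2020; Zhang et al., 2020). Moving the center of the RMAD by the triangle inequality, and freezing the threshold of the RCVaR, are steps of Bonetti (2022). The thesis also uses a reward similar to (6) for its PPO variant, with a coefficient chosen to reproduce a subgradient. Choosing the sign $\sigma$ instead gives (4) for updates of any size. This replaces the risk-averse performance difference lemma and the second coupling estimate.

## 7. Conclusions

The Mean-RMAD Safe Improvement Bound follows from one choice of reward and one Bellman equation, with no restriction on the size of the update or on the risk-aversion factor $\lambda\ge0$. The proof gives the stronger $L^1$ form (9). Combining that form with Pinsker's inequality $\ell^2\le2\alpha^2_{KL}$ (Tsybakov, 2009, Section 2.4) replaces both constants $4$ in Theorem 4.1 by $2$. Any other objective that admits a reward satisfying (4) inherits a safe improvement bound in the same way.

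## A. Proofs

### A.1. Proof of Lemma 3.1 (Surrogate Error)

Write $A=A^r_\pi$ and $D=V^r_{\tilde\pi}-V^r_\pi$. By the definition of $A$, we have $V^r_\pi+\tilde\pi A=\tilde\pi(r+\gamma PV^r_\pi)$. Subtracting this from the Bellman equation of $\tilde\pi$ gives

$$
D=\tilde\pi A+\gamma\tilde\pi PD. \tag{7}
$$

By (1), $\tilde\pi A=(\tilde\pi-\pi)A$. Hence $\|D\|\le\ell\|A\|+\gamma\|D\|$, and since $D$ is bounded, $\|D\|\le\ell\|A\|/(1-\gamma)$.

Now subtract $\gamma\pi PD$ from both sides of (7) and integrate against $d_\pi$. By (2), the left-hand side becomes $(1-\gamma)\mu[D]$, so

$$
\bar J_{\tilde\pi}(r)-\bar J_\pi(r)=d_\pi[\tilde\pi A]+\gamma\,d_\pi[(\tilde\pi-\pi)PD]. \tag{8}
$$

The last term has absolute value at most $\gamma\ell\|D\|\le\gamma\ell^2\|A\|/(1-\gamma)$. ■

### A.2. Proof of Theorem 4.1 (Mean-RMAD Safe Improvement Bound)

Take $r$ as in (6). Then $\bar J_\pi(r)=\eta^\lambda_\pi$. By the choice of $\sigma$ and the triangle inequality,

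$$
\bar J_{\tilde\pi}(r)=\bar J_{\tilde\pi}\Big(R-\lambda|R-\bar J_\pi|-\lambda|\bar J_{\tilde\pi}-\bar J_\pi|\Big)\le\bar J_{\tilde\pi}\Big(R-\lambda|R-\bar J_{\tilde\pi}|\Big)=\eta^\lambda_{\tilde\pi}.
$$

By linearity, $A^r_\pi=A^\lambda_\pi-\lambda\sigma A_\pi$. Since $|\sigma|\le1$, Lemma 3.1 gives

$$
\eta^\lambda_{\tilde\pi}\ge L^\lambda_\pi(\tilde\pi)-\lambda(1-\gamma)|A^{\tilde\pi}_\pi|-\frac{\gamma\ell^2}{1-\gamma}(\epsilon_\lambda+\lambda\epsilon). \tag{9}
$$

Bounding $\ell^2$ by (3) yields exactly (5). ■

### A.3. Proof of Inequality (3)

This is the usual argument through the Hellinger distance (Tsybakov, 2009, Section 2.4). We may assume $\alpha_{KL}^2<\infty$. Fix $s$, and let $p,q$ be densities of $\pi(\cdot|s),\tilde\pi(\cdot|s)$ with respect to their sum. Put $b=\int\sqrt{pq}\le1$. Integrating $\sqrt{q/p}\ge1+\frac12\log(q/p)$ against $p$ gives $2-2b\le\alpha_{KL}^2$. By the Cauchy–Schwarz inequality,

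$$
\Big(\int|p-q|\Big)^2\le\int(\sqrt p-\sqrt q)^2\int(\sqrt p+\sqrt q)^2=(2-2b)(2+2b)\le4\alpha_{KL}^2 .
$$

Take the supremum over $s$. ■

### A.4. Proof of Corollary 4.1 (Monotonic Improvement of RMAD-TRPO)

When $\tilde\pi=\pi$, the divergence is zero, and so are the averaged advantages by (1). Thus $B_\pi(\pi)=\eta^\lambda_\pi$, and

$$
\eta^\lambda_{\pi_{k+1}}\ge B_{\pi_k}(\pi_{k+1})\ge B_{\pi_k}(\pi_k)=\eta^\lambda_{\pi_k}.
$$

■

### A.5. Proof of Theorem 5.1 (RCVaR Safe Improvement Bound)

A maximizer $\rho$ exists because the function being maximized is continuous, increasing below $-\|R\|$ and decreasing above $\|R\|$. The reward $r=\rho-\frac1\alpha(R-\rho)_-$ satisfies (4), since $\rho$ is optimal for $\pi$ and admissible for $\tilde\pi$. Its advantage is $A^\rho_\pi$, as constants have zero advantage. Lemma 3.1 and (3) give the bound. Its right-hand side equals $\eta^\alpha_\pi$ at $\tilde\pi=\pi$, so monotonicity follows as in A.4. ■
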